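\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{\bf A short derivation of the generating function for the crossover from Poisson to Wigner statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Rosenzweig--Porter matrices $A+\lambda G/N$, where $A$ is diagonal with independent entries of density $\nu$ and $G$ belongs to the Gaussian Orthogonal or Unitary ensemble. Datta and Kunz expressed the large-$N$ limit of the generating function of level correlations near an energy $e$ as a finite-dimensional integral. They concluded that the unfolded correlations depend only on the symmetry class and on $\lambda\nu(e)$. We give a short proof for both ensembles at once and for any number of advanced and retarded Green's functions. We assume that $\nu$ is bounded, that it is continuous at $e$, and that its Hilbert transform exists at $e$. The formula is proved in a corrected form: its Grassmannian term has to be amended, and the original contour gives a divergent integral for three or more Green's functions of mixed type. The correlation functions converge as measures.
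\end{abstract}

\section{Introduction}

The energy levels of a quantum system are expected to follow Random Matrix Theory when the classical motion is chaotic \cite{BGS}, and to be uncorrelated when it is integrable \cite{BT}. Most systems lie between these extremes. A basic model for them, due to Rosenzweig and Porter \cite{RP}, is the $N\times N$ matrix
\begin{equation}\label{model}
H=A+\frac{\lambda}{N}\,G,\qquad \lambda>0 .
\end{equation}
Here $A=\diag(a_1,\dots,a_N)$ has independent entries with density $\nu$. The matrix $G$ is independent of $A$, is real symmetric ($\beta=1$) or Hermitian ($\beta=2$), and has density proportional to $\exp(-\frac12\tr G^2)$. The factor $1/N$ makes the coupling comparable to the level spacing of $A$.

The unitary case was studied by Guhr \cite{G}, by Frahm, Guhr and M\"uller-Groeling \cite{FGM}, and by Kunz and Shapiro \cite{KS}. Their exact results rest on integrals over unitary groups or supergroups, whose orthogonal counterparts are much less explicit \cite{GK}. The model is also a Dyson Brownian motion observed at a fixed time. Infinite-particle limits of that motion are described by determinantal kernels for $\beta=2$ and by stochastic equations for other $\beta$; see \cite{AL} and the references there.

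Datta and Kunz \cite{DK} gave a formula for both symmetry classes. Their main result expresses the generating function of all correlations near an energy $e$, in the limit $N\to\infty$, by finitely many integrals. It implies that the density of states is $\nu(e)$, and that the unfolded correlations depend only on $\beta$ and on
\[
\Lambda=\lambda\,\nu(e).
\]

In this article we prove that result under the following assumption, which their derivation also uses:
\begin{equation}\label{hyp}
\nu\text{ is bounded and is continuous at }e,\text{ and }\
p=\lim_{\eta\downarrow0}p(\eta)\ \text{ exists},
\end{equation}
where $p(\eta)=\int_{|a-e|>\eta}\nu(a)(a-e)^{-1}da$. The formula printed in \cite{DK} needs corrections, to its contour and to its Grassmannian term, and it is the corrected formula that we prove. Appendix B compares the two and is not used in the proof. The other results of \cite{DK}, on different scalings of the coupling and on evaluating the two-point function, are not treated here.

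The method is as follows. One Gaussian transformation turns the generating function into an integral of $P_N^N$, where $P_N$ is an average over a single entry of $A$. One elementary formula for such averages then gives both the limit of $P_N^N$ and a bound which allows the limit to be taken under the integral. We do not diagonalize the auxiliary matrices. We need neither the Pfaffian of size $2nN$, the Kramers degeneracy and the determinant identities of \cite{DK}, nor the supergroup integral and boundary terms of \cite{G}.

The ingredients are classical. The transformation is Efetov's \cite{E}. It was applied to this model in \cite{G}, and \cite[Section 2.5]{DK} reaches the same finite-$N$ form at the end of a longer computation. The contour is adapted from Sch\"afer and Wegner \cite{SW}, with the order of integration explained in \cite{Z}. The determinant inequality in Lemma \ref{det} is that of Ostrowski and Taussky \cite{OT}. What we add is the way they are combined. The inequality removes the non-compact variables from the main estimate, and we let the distance of the contour from the real axis grow with the remaining variables. The exchange of limit and integral, which \cite{DK} does not justify, then takes a few lines.

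\section{Generating Function}

Fix signs $s_1,\dots,s_n$. Let $z_\alpha=r_\alpha-is_\alpha\varepsilon_\alpha$, with $r_\alpha$ real and $\varepsilon_\alpha>0$, and let $w_\alpha\in\C$. The generating function is
\begin{equation}\label{J}
J_N(z,w)=\Big\langle\prod_{\alpha=1}^n
\frac{\det\big(w_\alpha+N(e-H)\big)}{\det\big(z_\alpha+N(e-H)\big)}\Big\rangle ,
\end{equation}
where the brackets denote expectation. The function $J^S_n$ of \cite{DK}, at the energies $e+r_\alpha/N$, is the case $\varepsilon_\alpha=\varepsilon_+(\alpha)$, $w_\alpha=r_\alpha-is_\alpha\varepsilon_-(\alpha)$.

Put $m=2n/\beta$. We write $S,z,w$ also for the $m\times m$ diagonal matrices with entries $s_\alpha,z_\alpha,w_\alpha$. For $\beta=1$ the list of $n$ entries is written twice. Let $\V$ be the linear space of matrices
\[
Y=\begin{pmatrix}Y_+&\bar\chi\\ \chi&Y_-\end{pmatrix},\qquad \Str Y=\tr Y_+-\tr Y_- ,
\]
with $m\times m$ blocks. The entries of $Y_\pm$ are even elements of a complex Grassmann algebra, and those of $\chi,\bar\chi$ are odd. For $\beta=1$ we require in addition
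\begin{equation}\label{osp}
Y_+^t=Y_+,\qquad (\Upsilon Y_-)^t=-\Upsilon Y_-,\qquad \bar\chi=\chi^t\Upsilon,
\qquad \Upsilon=\begin{pmatrix}0&1_n\\-1_n&0\end{pmatrix}.
\end{equation}
The supertrace is cyclic and $\Str 1=0$. The parameters of \eqref{J} are collected in
\[
Z=\lambda^{-1}\diag(z,w)\in\V .
\]

Let $\sigma=\sqrt S$, with entries $1$ and $i$. We call a complex matrix $Y_+$, symmetric if $\beta=1$, \emph{admissible} if $\sigma Y_+\sigma=W-iM$ with $W$ Hermitian and $M$ positive definite. Admissible matrices are invertible. They form a convex set, which contains $z$ and is stable under adding real numbers. For admissible $Y_+$ we define
\begin{equation}\label{F}
F(Y)=\frac{\det(Y_--\chi Y_+^{-1}\bar\chi)^{\beta/2}}{\det(Y_+)^{\beta/2}} .
\end{equation}
For $\beta=1$ the root in the numerator is the polynomial $\Pf(\Upsilon\,\cdot)/\Pf\Upsilon$. The root in the denominator is the continuous branch on the admissible set which equals $\prod_\alpha z_\alpha$ at $z$. If $\tau_1,\dots,\tau_N$ are the eigenvalues of $N(e-H)/\lambda$, then in both cases
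\begin{equation}\label{JF}
J_N=\Big\langle\prod_{j=1}^NF(\tau_j+Z)\Big\rangle .
\end{equation}

\subsection{The pseudo-Gaussian integral}

We shall integrate over
\begin{equation}\label{Q}
Q=\begin{pmatrix}Q_+&\bar\chi\\ \chi&-iQ_-\end{pmatrix}\in\V,\qquad
Q_+=X+B-iS\Omega,\qquad \Omega=\sqrt{\delta^2+B^2}.
\end{equation}
The matrices $X$ and $B$ are real symmetric ($\beta=1$) or Hermitian ($\beta=2$), with $SX=XS$ and $SB=-BS$. The matrix $Q_-$ is Hermitian, subject to \eqref{osp} if $\beta=1$. The entries of $\chi$, and for $\beta=2$ those of $\bar\chi$, are independent generators. In \cite{DK} the number $\delta$ is a constant. We take instead
\begin{equation}\label{delta}
\delta^2=1+\frac1{2m}\big(\tr X^2+\tr Q_-^2\big).
\end{equation}
The measure is
\begin{equation}\label{DQ}
DQ=\Big(1-\frac{i}{2m}\tr XS\Omega^{-1}\Big)\,dX\,dB\,dQ_-\,d\chi ,
\end{equation}
where $d\chi$ is the Berezin integral over all the generators in $Q$. The flat measures are normalized so that $e^{-\tr X^2/2}$, $e^{-\tr B^2/2}$, $e^{-\tr Q_-^2/2}$ and $e^{-\tr\bar\chi\chi}$ have integral one. The bracket in \eqref{DQ} is the Jacobian of $X\mapsto X-iS\Omega$, whose derivative is the identity plus a map of rank at most one. It is bounded, since $\|\Omega^{-1}\|\le1/\delta$.

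Bounds on Grassmann-valued quantities refer to each of their coefficients. The positive constants $C,c$ are independent of $N$ and $Q$, and locally uniform in $(z,w)$. The letter $\Pi$ stands for any bound of the form $C(\delta+\|B\|)^C$.

\begin{lemma}\label{det}
The matrix $Q_+$ is admissible, with $\|M^{-1}\|\le1+2\|B\|$. For all real $t$,
\begin{equation}\label{key}
|\det(t+Q_+)|\ge\max\big\{\delta^m,\,|\det(t+X)|\big\},\qquad
\|(t+Q_+)^{-1}\|\le1+2\|B\| .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma B\sigma=iB$, we have $\sigma(t+Q_+)\sigma=S(t+X)-iM$ with $M=\Omega-B>0$. The identity $M\cdot SMS=(\Omega-B)(\Omega+B)=\delta^2$ gives $\det M=\delta^m$ and the bound on $M^{-1}$. Now write
\[
\sigma(t+Q_+)\sigma=M^{1/2}(E-i)M^{1/2},\qquad E=M^{-1/2}S(t+X)M^{-1/2}.
\]
As $E$ is Hermitian, $|\det(E-i)|\ge\max\{1,|\det E|\}$ and $\|(E-i)^{-1}\|\le1$.
\end{proof}

\begin{lemma}\label{gauss}
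We have
\begin{equation}\label{weight}
\big|e^{-\frac12\Str(Q-Z)^2}\big|\le C\exp\Big(-\frac m2\delta^2+C\delta-c\|B\|\Big).
\end{equation}
For every $Y\in\V$ which does not involve the variables of $Q$,
\begin{equation}\label{one}
\int DQ\;e^{-\frac12\Str(Q-Y)^2}=1,
\end{equation}
provided that the integral over $X$ is done first.
\end{lemma}

\begin{proof}
We have $\Str Q^2=\tr Q_+^2+\tr Q_-^2+2\tr\bar\chi\chi$. By \eqref{Q} and \eqref{delta},
\[
\re(\tr Q_+^2+\tr Q_-^2)=m\delta^2-2m,\qquad
\re\Str QZ\le C\delta-\lambda^{-1}\min_\alpha\varepsilon_\alpha\,\tr\Omega .
\]
Since $\tr\Omega\ge\|B\|$, this proves \eqref{weight}.

For \eqref{one}, fix $B$ and $Q_-$ and consider the contours $X\mapsto X-i\theta S\Omega$, $0\le\theta\le1$. On all of them
\[
\re\tr(X-i\theta S\Omega)^2\ge\tr X^2-m\delta^2-\tr B^2=\tfrac12\tr X^2-\text{const}.
\]
The integrand is entire and has Gaussian decay uniformly in $\theta$. By Cauchy's theorem (Stokes' theorem for a holomorphic form of top degree) we may therefore set $\theta=0$. What remains is a product of normalized Gaussian integrals in $X+B$, $Q_-$ and $\chi$, each with a shifted argument. The shifts lie in the complexifications of the spaces of integration, because the conditions \eqref{osp} on $Y_\pm$ are stable under taking adjoints. Hence each integral equals one.
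\end{proof}

\subsection{Both symmetry classes for finite matrix size}

Put $t_j=N(e-a_j)/\lambda$ and $T=\diag(t_1,\dots,t_N)$, so that $N(e-H)/\lambda=T-G$.

\begin{lemma}\label{finite}
For every $N$ and every real $b$,
\begin{equation}\label{dual}
J_N=\int DQ\;e^{-\frac12\Str(Q-Z-b)^2}\,P_N(Q)^N,\qquad
P_N(Q)=\big\langle F(t_1-b+Q)\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in\R^m$ ($\beta=1$) or $u\in\C^m$ ($\beta=2$), and let $\psi$ be a column of $m$ new generators. Let $\bar\psi$ be the row $\psi^t\Upsilon$ if $\beta=1$, and a row of further generators if $\beta=2$. The usual Gaussian formula, recalled in Appendix A, reads
\begin{equation}\label{site}
F(Y)=\int D\Phi\;e^{-i\bar\Phi Y\Phi},\qquad
\Phi=\binom{\sigma u}{\psi},\qquad \bar\Phi=(u^*\sigma,\ \bar\psi).
\end{equation}
Take $N$ copies $\Phi_j$ and form
\[
L=\sum_j\Phi_j\bar\Phi_j\in\V,\qquad \Gamma_{jk}=\bar\Phi_k\Phi_j .
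\]
The $N\times N$ matrix $\Gamma$ has even entries, and it is symmetric if $\beta=1$. From $\Str YL=\sum_j\bar\Phi_jY\Phi_j$ we get $\Str L^2=\tr\Gamma^2$.

An orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix $U$ acting on the index $j$ preserves $L$ and the measure, and sends $\Gamma$ to $U\Gamma U^*$. Choosing it to diagonalize $T-G$, we obtain from \eqref{site}
\[
\prod_jF(\tau_j+Z)=\int\prod_jD\Phi_j\;e^{-i\tr T\Gamma}\,e^{-i\Str ZL+i\tr G\Gamma}.
\]
We average the last factor over $G$ and apply \eqref{one} with $Y=Z-iL$:
\[
\big\langle e^{-i\Str ZL+i\tr G\Gamma}\big\rangle_G
=e^{-i\Str ZL-\frac12\Str L^2}
=\int DQ\;e^{-\frac12\Str(Q-Z)^2}\,e^{-i\Str QL}.
\]
The integral over the $\Phi_j$ now factorizes, and \eqref{site} gives
\begin{equation}\label{fixedT}
\Big\langle\prod_jF(\tau_j+Z)\Big\rangle_G=\int DQ\;e^{-\frac12\Str(Q-Z)^2}\prod_jF(t_j+Q).
\end{equation}

We have exchanged integrals twice. In the first exchange the integrand is bounded by a polynomial in $G$ times $\exp(-c\sum|u_j|^2)$. In the second it is bounded by \eqref{weight} times a polynomial in $(u,Q_-)$ times $\exp(-\sum u_j^*Mu_j)$. By Lemma \ref{det}, the integral of the last two factors over the $u_j$ is at most a polynomial in $\delta$ and $\|B\|$, uniformly in $T$. So Fubini's theorem applies to both exchanges, and also to the average over $T$.

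The left side of \eqref{fixedT} is unchanged when $(T,Z)$ is replaced by $(T-b,Z+b)$. We make this replacement and average over the independent $t_j$.
\end{proof}

\subsection{The limit of infinite matrix size}

For fixed $Q$, the definition \eqref{F} gives
\begin{equation}\label{tail}
F(t+Q)=1-\frac{\beta}{2t}\Str Q+O(t^{-2}),\qquad t\to\pm\infty .
\end{equation}
For $\beta=1$ the sign of the root is correct at both ends. Indeed, for large $|t|$ the number $t^{-n}\det(t+Y_+)^{1/2}$ stays close to $\{1,-1\}$ as $Y_+$ moves along the segment from $z$ to $Q_+$, and it starts close to $1$. We can therefore define
\begin{equation}\label{I}
I(Q)=\lim_{\ell\to\infty}\int_{-\ell}^{\ell}\big(F(t+Q)-1\big)\,dt .
\end{equation}

\begin{theorem}
Assume \eqref{hyp}, and let $\beta\in\{1,2\}$. For every $n$ and every choice of the signs $s_\alpha$, the integral
\begin{equation}\label{K}
K(Z;\Lambda)=\int DQ\;\exp\Big(-\frac12\Str(Q-Z)^2+\Lambda\,I(Q)\Big)
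\end{equation}
over the domain \eqref{Q}--\eqref{delta} converges absolutely, and $K(Z+b;\Lambda)=K(Z;\Lambda)$ for real $b$. Locally uniformly in $(z,w)$,
\begin{equation}\label{main}
\lim_{N\to\infty}J_N(z,w)=e^{\,p\sum_\alpha(z_\alpha-w_\alpha)}\,K(Z;\Lambda).
\end{equation}
\end{theorem}

\begin{proof}
The variable $t_1$ has density $(\lambda/N)\,\nu(e-\lambda t/N)$. Consider a function
\[
g(t)=1+\frac{\gamma}{t}\,\mathbf 1_{|t|>R}+h(t),\qquad R>0,\quad h\in L^1(\R).
\]
Its average is given by
\begin{equation}\label{avg}
N\big(\langle g(t_1)\rangle-1\big)=-\lambda\gamma\,p(\lambda R/N)+\lambda\int\nu(e-\lambda t/N)\,h(t)\,dt .
\end{equation}
The function $p(\eta)$ is bounded, since it has a limit at $0$ and $|p(\eta)|\le1/\eta$. Hence \eqref{avg} is at most $C(|\gamma|+\|h\|_1)$ in modulus, and it tends to $-\lambda\gamma p+\Lambda\int h$. We fix $b$ and use these two facts for $f(t)=F(t-b+Q)$.

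\medskip\noindent\emph{The limit.}
By \eqref{tail} we may take $g=f$, with $\gamma=-\frac\beta2\Str Q$ and $R=1$. Then $\int h=I(Q)$; the shift by $b$ has no effect because $f-1$ vanishes at infinity. Thus, with $\kappa=\beta\lambda p/2$,
\begin{equation}\label{point}
P_N(Q)^N\longrightarrow\exp\big(\kappa\Str Q+\Lambda I(Q)\big).
\end{equation}

\noindent\emph{The bound.}
Write $f=f_0+f_1$, where $f_0$ is the part free of generators. Put $R=2(\delta+|b|+\|X\|+\|Q_-\|)$. The choice \eqref{delta} ensures that $R\le C\delta$. For $|t|\le R$, the first lower bound in \eqref{key} gives $|f_0(t)|\le(2R/\delta)^n\le C$. For $|t|>R$, the second lower bound and Taylor's formula give
\[
|f_0(t)|\le\left|\frac{\det\big(1-(b+iQ_-)/t\big)}{\det\big(1+(X-b)/t\big)}\right|^{\beta/2}
\le1-\frac{\beta\tr X}{2t}+\frac{CR^2}{t^2}.
\]
So $|f_0|$ lies below a function $g$ with $|\gamma|+\|h\|_1\le C\delta$. By \eqref{avg},
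\begin{equation}\label{body}
\langle|f_0(t_1)|\rangle\le1+C\delta/N ,
\end{equation}
uniformly in $B$.

For $f_1$ a crude estimate is enough. Lemma \ref{det} and the identity $t(t+Y_+)^{-1}=1-Y_+(t+Y_+)^{-1}$ give $\|(t-b+Q_+)^{-1}\|\le\Pi/(1+|t|)$. Hence the reciprocal of the denominator in \eqref{F} is at most $\Pi(1+|t|)^{-n}$. The numerator is a polynomial of degree $n$ in the entries of its argument. Each of its terms which contains generators also contains an entry of $(t-b+Q_+)^{-1}$, and so is at most $\Pi(1+|t|)^{n-2}$. It follows that $|f_1(t)|\le\Pi(1+|t|)^{-2}$ and $|\langle f_1(t_1)\rangle|\le\Pi/N$. As $\langle f_1\rangle$ is nilpotent,
\[
|P_N^N|=\Big|\sum_{k\le\min(N,m^2)}\binom Nk\langle f_0\rangle^{N-k}\langle f_1\rangle^k\Big|\le\Pi\,e^{C\delta}.
\]

The product of this bound with \eqref{weight} is integrable, so dominated convergence applies in \eqref{dual}. The convergence is locally uniform in $(z,w)$, since $P_N$ does not depend on them. We insert \eqref{point} and complete the square, using $\Str1=0$:
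\[
\lim_{N\to\infty}J_N=e^{\kappa\Str Z}\,K(Z+b+\kappa;\Lambda),\qquad
\kappa\Str Z=p\sum_\alpha(z_\alpha-w_\alpha).
\]
The left side does not depend on $b$. This proves the invariance of $K$ and \eqref{main}.
\end{proof}

\subsection{The density of states and the correlation functions}

Let $x_1,\dots,x_N$ be the eigenvalues of $N(H-e)$. As in \cite{DK}, the $n$-point correlation function includes coinciding indices. It is the measure $\rho_N^{(n)}$ on $\R^n$ given by
\[
\int\varphi\,d\rho^{(n)}_N=\Big\langle\sum_{j_1,\dots,j_n}\varphi(x_{j_1},\dots,x_{j_n})\Big\rangle .
\]

\begin{corollary}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(i)] If all the signs equal $s$, then $J_N\to\exp\big[(p-i\pi s\nu(e))\sum_\alpha(z_\alpha-w_\alpha)\big]$.
\item[(ii)] The measures $\rho_N^{(n)}$ converge, on continuous functions of compact support, to a measure $\rho^{(n)}$ which is invariant under a common translation of its arguments. The density of states $\rho^{(1)}$ is the constant $\nu(e)$.
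\item[(iii)] If $\nu(e)>0$, the unfolded correlation function $\nu(e)^{-n}\rho^{(n)}(r/\nu(e))$ depends on the model only through $\beta$ and $\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
If all the signs equal $s$, then $Q_+=X-is\delta$. The function $F(t+Q)$ is then holomorphic in the half-plane $s\im t\le0$, and it satisfies \eqref{tail} there. Replacing $[-\ell,\ell]$ by a semicircle gives $I(Q)=-i\pi s\frac\beta2\Str Q$. Completing the square and using \eqref{one}, we find $K=\exp[-i\pi s\nu(e)\sum(z_\alpha-w_\alpha)]$. This is (i).

For general signs,
\[
\partial_{w_1}\cdots\partial_{w_n}J_N\big|_{w=z}=\Big\langle\prod_\alpha\sum_j\frac1{z_\alpha-x_j}\Big\rangle .
\]
With the Poisson kernel $k_\varepsilon(r)=\prod_\alpha\varepsilon/\big(\pi(r_\alpha^2+\varepsilon^2)\big)$ we therefore have
\begin{equation}\label{smooth}
\big(k_\varepsilon*\rho_N^{(n)}\big)(r)=\sum_{s_1,\dots,s_n}\frac{s_1\cdots s_n}{(2\pi i)^n}\,
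\partial_{w_1}\cdots\partial_{w_n}J_N\Big|_{w_\alpha=z_\alpha=r_\alpha-is_\alpha\varepsilon}.
\end{equation}
Multiplying $J_N$ by $e^{-p\sum(z_\alpha-w_\alpha)}$ adds the constant $p$ to each sum over $j$, and this constant cancels in the sum over the signs. The $J_N$ are entire in $w$. By the Theorem, \eqref{smooth} thus converges, locally uniformly in $r$, to the same expression with $K$ in place of $J_N$.

It remains to remove the smoothing. The case $r=0$, $\varepsilon=1$ shows that $\int k_1\,d\rho_N^{(n)}$ is bounded in $N$. For continuous $\varphi$ of compact support, $\sup|k_\varepsilon*\varphi-\varphi|/k_1\to0$ as $\varepsilon\to0$. This follows from uniform continuity on a large cube, and from $|k_\varepsilon*\varphi|\le C\varepsilon k_1$ outside it. Hence
\[
\int\varphi\,\big(k_\varepsilon*\rho_N^{(n)}\big)\,dr\longrightarrow\int\varphi\,d\rho_N^{(n)}
\qquad(\varepsilon\to0)
\]
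uniformly in $N$, and the two limits can be exchanged. So $\rho^{(n)}$ exists, and it is the limit as $\varepsilon\to0$ of \eqref{smooth} with $K$ in place of $J_N$.

Its translation invariance follows from that of $K$. For $n=1$ we have $\partial_wK|_{w=z}=i\pi s\nu(e)$, whence $\rho^{(1)}=\nu(e)$. Finally, $Z=\Lambda^{-1}\diag(\nu(e)z,\nu(e)w)$. In the unfolded variables $\nu(e)z$ and $\nu(e)w$, the function $K$ therefore involves only $\beta$ and $\Lambda$, while each derivative in \eqref{smooth} contributes a factor $\nu(e)$. This is (iii).
\end{proof}

\section*{Appendix A: Gaussian integrals}

We use the standard formulas
\[
\int du\,e^{-u^*Eu}=\text{const}\cdot(\det E)^{-\beta/2},\qquad
\int d\psi\,e^{-\bar\psi E'\psi}=\text{const}\cdot
\begin{cases}\Pf(\Upsilon E'),&\beta=1,\\ \det E',&\beta=2,\end{cases}
\]
with non-zero constants. Here $d\psi$ runs over all the generators in $\psi$ and $\bar\psi$, and $E$ has positive definite Hermitian part. For $\beta=1$, $E$ is symmetric, $\Upsilon E'$ is antisymmetric, and the root is continuous in $E$. An ordinary Gaussian integral is unchanged by an even shift of its variables, complex or nilpotent. A Berezin integral is unchanged by an odd shift.

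To obtain \eqref{site}, write $\phi=\sigma u$, $\bar\phi=u^*\sigma$ and
\[
\bar\Phi Y\Phi=(\bar\phi+\bar\psi\chi Y_+^{-1})\,Y_+\,(\phi+Y_+^{-1}\bar\chi\psi)
+\bar\psi\,(Y_--\chi Y_+^{-1}\bar\chi)\,\psi .
\]
For $\beta=1$ the two shifted vectors are transposes of each other, by \eqref{osp}. We integrate over $u$ with $E=i\sigma Y_+\sigma=M+iW$, and then over $\psi$. The result is $F(Y)$ times a non-zero constant which depends only on $\beta$ and $S$. The measure $D\Phi$ is $du\,d\psi$ divided by this constant.

\section*{Appendix B: Comparison with the formula of Datta and Kunz}

\paragraph{The integrand.}
Let $q_\pm$ be the diagonal matrices of eigenvalues of $Q_\pm$. Let $F_0(t)$ be the part of $F(t+Q)$ free of generators, and put
\[
v(t)=\tr\frac{q_++iq_-}{t+q_+},\qquad
\mathcal R=(t-iQ_-)^{-1}\chi\,(t+Q_+)^{-1}\bar\chi .
\]
The symmetric integral of $1/(t+q)$ over $\R$ is $-i\pi\,\mathrm{sgn}\im q$. Adding and subtracting $\frac\beta2v$ in \eqref{I}, we get $I=\frac\beta2A_0+A_1+A_2$ with
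\begin{gather*}
A_0=i\pi\tr\big[(q_++iq_-)\,\mathrm{sgn}\im q_+\big],\qquad
A_1=\int\Big(F_0-1+\frac\beta2v\Big)dt,\\
A_2=\int F_0\,\big[\det(1-\mathcal R)^{\beta/2}-1\big]\,dt .
\end{gather*}
With this splitting, and with $K(Z;\Lambda)$ written as $K(Z+\kappa;\Lambda)$, equation \eqref{main} is the main formula of \cite[Section 2.6]{DK}. There $\mathcal R$ is expressed in eigenbases of $Q_\pm$.

The term $A_2$ differs from the printed one in two respects. First, $\chi$ stands to the left of $\bar\chi$, as it does in equations (2.84) and (2.95) of \cite{DK}; the order is reversed in their final formula. Second, for $\beta=1$ our matrix $\mathcal R$ has size $2n$, where theirs has size $n$. The reason is that their equation (2.69) evaluates a real Gaussian integral by the determinant of a non-symmetric matrix, whereas only the symmetric part of that matrix contributes.

\paragraph{When a constant $\delta$ can be used.}
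For constant $\delta$ the Jacobian in \eqref{DQ} is $1$, and \eqref{one} holds with the same proof. If all the signs agree, $I(Q)$ is linear and \eqref{K} has the same value for every $\delta>0$.

If $n=2$, the Theorem also holds for every sufficiently large constant $\delta$. Put $\varrho^2=\tr X^2+\tr Q_-^2$. Lemmas \ref{det} and \ref{finite} are unchanged, and the exponent in \eqref{weight} becomes $-\frac12\varrho^2+C\varrho-c\|B\|$. Let $d(t)$ be the distance from $b-t$ to the spectrum of $X$. For $|t|\le R$, \eqref{key} gives $|f_0(t)|\le4R^2/\max\{\delta,d(t)\}^2$, and the integral of this bound is at most $16mR^2/\delta$. So $C\delta$ in \eqref{body} is replaced by $CR^2/\delta$, with $C$ independent of $\delta$. For large $\delta$ the factor $e^{-\varrho^2/2}$ dominates $e^{CR^2/\delta}$, and the proof goes through.

\paragraph{When it cannot.}
Let $n\ge3$ and $\Lambda>0$, and suppose that there are $k\ge1$ positive and $l\ge1$ negative signs. Then \eqref{K} is not absolutely convergent for any constant $\delta$. Indeed, the part of $I(Q)$ free of generators is a polynomial in $Q_-$. Its term of degree $n$ is $\mu\det(Q_-)^{\beta/2}$, where $\mu=(-i)^n\int\det(t+Q_+)^{-\beta/2}dt$. At $X=B=0$ a residue computation gives
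\[
\mu=(-1)^l\,2\pi\binom{n-2}{k-1}(2\delta)^{1-n}.
\]
The polynomial $\det(Q_-)^{\beta/2}$ takes both signs. So for small $X$ and $B$, the real part of the exponent in \eqref{K} grows like $\|Q_-\|^n$ in an open cone.

The Berezin integral contributes a prefactor which is polynomial in $Q_-$ and real analytic in $(X,B)$. This prefactor is not identically zero. To see this, take $Q_-=B=0$ and $X=xS$. By scaling, the terms of $I$ with $2j$ generators are then proportional to $(x-i\delta)^{1-2j}$, so the prefactor tends to $1$ as $x\to\infty$. It is therefore a non-zero polynomial in $Q_-$ for almost every $(X,B)$, and the integral over the cone diverges. A change of contour such as \eqref{delta} is thus needed for the general statement.

\end{document}
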